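\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\result}[1]{\par\vspace{0.3cm}\noindent
\fbox{\begin{minipage}{0.975\textwidth}#1\end{minipage}}\par\vspace{0.3cm}}

\begin{document}
\title{\Large\bf Interlacing of Fredholm Eigenvalues\\
in Real Ginibre and Related Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a rotationally invariant weight, the gap probability of a disc around the
origin is a product over Fredholm eigenvalues at $\beta=2$, and at $\beta=4$
only the odd ones are kept. We ask what the discarded even ones count, and find
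that they govern real matrices ($\beta=1$). Our results hold for every radius
and every size $N\geq2$, for invertible, bi-orthogonally invariant matrices
whose QR decomposition has independent diagonal elements. Examples are the real
Ginibre and chiral ensembles at maximal non-Hermiticity, truncated orthogonal
matrices, their inverses, and independent products of these. We prove that half
the number of eigenvalues in the disc, rounded up or rounded down, is
distributed as a sum of independent Bernoulli variables. The $N$ parameters of
the two sums interlace with the $N-1$ Fredholm eigenvalues of a corresponding
$\beta=2$ ensemble. Hence, for each fixed disc, the number of eigenvalues can be
coupled to lie within one of twice the Bernoulli sum built from the discarded
factors. We deduce two-sided bounds for the gap probability and the spectral
radius, and show that the $p$-th cumulant of the count is $2^{p-1}$ times that
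at $\beta=2$, up to an error bounded in terms of $p$ alone.
\end{abstract}

\section{Introduction}

Gap probabilities are among the few quantities that can be compared factor by
factor between the symmetry classes of non-Hermitian Random Matrix Theory (RMT).
In the complex Ginibre ensemble ($\beta=2$) the probability that a centred disc
is empty is a product $\prod_a(1-\la_a^{(2)})$ over explicit Fredholm
eigenvalues \cite{GHS,Kostlan}. In the quaternion ensemble ($\beta=4$) the same
product runs over odd $a$ only \cite{Mehta}. Akemann, Phillips and Shifrin
\cite{APS} extended this rule to all rotationally invariant weights and computed
the factors for the chiral ensembles. They left real matrices ($\beta=1$) open.

Here we ask whether the factors that are skipped at $\beta=4$ belong to an
ensemble of their own. Hermitian RMT suggests a candidate. Let $n$ be the number
of eigenvalues in an interval, in the bulk limit at $\beta=1$. Then
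$\lceil n/2\rceil$ is distributed as a sum of independent Bernoulli variables
whose parameters are the even Fredholm eigenvalues of the sine kernel, and
$\lfloor n/2\rfloor$ likewise with the odd ones \cite{Mehta}. In the plane this
cannot hold literally. A real Ginibre matrix has an eigenvalue in a small disc
of radius $r$ with probability of order $r$, whereas $\la_0^{(2)}$ is of order
$r^2$.

Much less is known about discs at $\beta=1$, because real eigenvalues and
conjugate pairs have to be counted together. The joint density
\cite{LS,Edelman} and its Pfaffian structure \cite{Sinclair,FN} are available,
also for the chiral ensemble \cite{APSo} and for products \cite{IK,FI}. Rider
and Sinclair found the limit law of the spectral radius of a real Ginibre matrix
\cite{RS}. The closest work is that of Byun and Lee \cite{BL}, who proved a
conjecture from \cite{ABES}. For real Ginibre matrices of even size they
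obtained the leading large-$N$ behaviour of all joint cumulants of the numbers
of real and non-real eigenvalues in a disc. The even $\la_a^{(2)}$ appear as one
term in their finite-$N$ determinant. They found that the total count has the
same limiting cumulants as at $\beta=2$ and $4$, after normalisation, and
remarked that they had no conceptual explanation for this.

Our first aim is to show that the Hermitian relation survives in the plane, with
interlacing in place of equality. Both $\lceil n/2\rceil$ and
$\lfloor n/2\rfloor$ are exactly Bernoulli sums at finite $N$, and their
parameters, taken in turn, interlace with the $\la_a^{(2)}$. The reason is a
random version of the skipping rule: out of each pair of consecutive factors at
$\beta=2$, a real matrix keeps one at random. This holds for all bi-orthogonally
invariant ensembles with an independent QR diagonal.

Our second aim is to compare the three symmetry classes without any asymptotic
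analysis at $\beta=1$. For the total count this explains the observation of
\cite{BL}, reduces the error in the cumulants from $o(\sqrt N)$ to $O(1)$
uniformly in the radius, and extends the statement to odd $N$ and to the chiral
and product ensembles. It also controls rare events such as large gaps. We do
not treat the real and non-real eigenvalues separately.

Section \ref{Def} introduces the ensembles. The main result is stated and proved
in Section \ref{Res}, and Section \ref{Comp} contains its consequences. After
the conclusions in Section \ref{Conc}, Appendix \ref{AppA} derives the
determinant from which we start, and Appendix \ref{AppB} proves the sign rule on
which the argument rests.

\section{Definitions}\label{Def}

\subsection{Real ensembles}\label{real}

Let $X$ be a random real $N\times N$ matrix, $N\geq2$, which is almost surely
invertible. We assume that $O_1XO_2$ has the law of $X$ for all orthogonal
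$O_1,O_2$. Write $X=OT$, with $O$ orthogonal and $T$ upper triangular with
positive diagonal, and label the diagonal from the bottom:
\begin{equation}
R_a\equiv T_{N-a,N-a}\ ,\qquad a=0,\ldots,N-1\ .
\end{equation}
We call $X$ \emph{factorising} if, in addition, the $R_a$ are independent. We
call a factorising $X$ \emph{regular} if it has a density and the density $w$ of
$R_0$ is positive on $(0,\infty)$. Throughout we put $R_{-1}\equiv0$ and
$R_N\equiv\infty$.

A product $X_1X_2$ of independent factorising matrices is factorising, and the
$R_a$ multiply. Indeed, if $X_2=O_2T_2$, then $X_1O_2$ has the law of $X_1$ and
is independent of $X_2$. The inverse $X^{-1}$ is factorising too, with $R_a$
replaced by $1/R_{N-1-a}$. To see this, note that $X^T$ has the law of $X$, and
reverse the order of the rows and columns in $(X^T)^{-1}=O(T^T)^{-1}$.

Table \ref{tab} lists three examples. The first is the real Ginibre ensemble
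with standard normal elements. The second is the real chiral ensemble at maximal
non-Hermiticity \cite{APSo}, $X=\Psi\Phi$, where $\Phi$ and $\Psi^T$ are
independent standard Gaussian matrices of size $(N+\nu)\times N$. The eigenvalues
of $X$ are the squares of the non-zero chiral eigenvalues. The third is the
$N\times N$ corner of a Haar distributed matrix in $O(N+\ell)$, $\ell\geq1$. In
each case the $R_a$ follow from Gram--Schmidt orthogonalisation, and the law of
$R_aR_{a+1}$ from the duplication formula for the Gamma function.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
Ensemble & $R_a$ & $R_aR_{a+1}$ & Weight at $\beta=2,4$\\ \hline
Ginibre & $\chi_{a+1}$ & $\gamma_{a+1}$ & $e^{-|z|^2}$\\
Chiral & $\chi_{a+1}\chi'_{a+1+\nu}$ & $\gamma_{a+1}\gamma'_{a+1+\nu}$
 & $|z|^\nu K_\nu(2|z|)$\\
Truncated & $\mathrm{Beta}(\frac{a+1}2,\frac\ell2)^{1/2}$
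 & $\mathrm{Beta}(a+1,\ell)$ & $(1-|z|^2)^{\ell-1}\one_{|z|<1}$
\end{tabular}
\caption{Examples. Here $\chi_k$ is a chi variable with $k$ degrees of freedom,
$\gamma_k$ is a Gamma variable of shape $k$, and primes denote independent
variables.}\label{tab}
\end{table}

We show in Appendix \ref{A1} that the law of $R_a$ is always that of $R_0$
reweighted by $t^a$. In particular the $R_a$ increase stochastically with $a$.
In the regular case $R_a$ has the density
\begin{equation}\label{fa}
f_a(t)=\frac{t^aw(t)}{m_a}\ ,\qquad m_a\equiv\int_0^\infty t^aw(t)\,dt\ .
\end{equation}

\subsection{Complex and quaternion counterparts}

Let $W$ be the law of $\sqrt{R_0R_1}\,e^{i\theta}$, with $\theta$ uniform and
independent. We associate with $X$ the ensembles proportional to
\begin{equation}
\prod_{j<k}|z_j-z_k|^2\prod_jdW(z_j)
\qquad\mbox{and}\qquad
\prod_{j<k}|z_j-z_k|^2|z_j-z_k^*|^2\prod_j|z_j-z_j^*|^2dW(z_j)\ ,
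\end{equation}
with $N-1$ points for $\beta=2$ and $\lfloor(N-1)/2\rfloor$ points for
$\beta=4$. Let $n^{(2)}$ and $n^{(4)}$ be their numbers of points in the disc
$|z|<r$, where $r>0$. By the reweighting property, the Fredholm eigenvalues are
\begin{equation}\label{la2}
\la_a^{(2)}\equiv\frac{\int_{|z|<r}|z|^{2a}dW(z)}{\int_{\mathbb C}|z|^{2a}dW(z)}
=\PP(R_aR_{a+1}<r^2)\ ,\qquad a=0,\ldots,N-2\ .
\end{equation}
The last expression also defines $\la_{-1}^{(2)}=1$ and $\la_{N-1}^{(2)}=0$. The
product formulae of \cite[Sections 3.3 and 3.4]{APS} read
\begin{equation}\label{skip}
\EE(1-\xi)^{n^{(2)}}=\prod_{a=0}^{N-2}\big(1-\xi\la_a^{(2)}\big)\ ,\qquad
\EE(1-\xi)^{n^{(4)}}=\prod_{\substack{1\leq a\leq N-2\\ a\ \mathrm{odd}}}
\big(1-\xi\la_a^{(2)}\big)\ .
\end{equation}
For the first two rows of Table \ref{tab}, eq.~\eqref{la2} gives the explicit
Fredholm eigenvalues of \cite{APS}, whose scaling variable is $x=r^2$ and $x=2r$
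respectively. We write $n^{\rm ev}$ for a sum of independent Bernoulli variables
with the skipped parameters $\la_0^{(2)},\la_2^{(2)},\ldots$

\subsection{Gap probabilities and generating functions}

Order all eigenvalues of $X$, real or not, so that
$|z_0|\leq\ldots\leq|z_{N-1}|$. Let $n^{(1)}$ be the number of them in $|z|<r$,
and put $E_k^{(\beta)}(r)\equiv\PP(n^{(\beta)}=k)$. Let $I_0$ and $I_1$ be the
sets of even and of odd numbers in $\{0,\ldots,N-1\}$. Counting only the $z_a$
with $a\in I_\sigma$ gives
\begin{equation}
n_0=\lceil n^{(1)}/2\rceil\ ,\qquad n_1=\lfloor n^{(1)}/2\rfloor\ ,\qquad
G_\sigma(\xi)\equiv\EE(1-\xi)^{n_\sigma}\ .
\end{equation}
These two generating functions determine all the $E_k^{(1)}(r)$, because
\begin{equation}\label{full}
(1+v)\,\EE\,v^{n^{(1)}}=G_0(1-v^2)+v\,G_1(1-v^2)\ ,
\end{equation}
as one checks separately for even and odd values of $n^{(1)}$.

\section{Results for the gap probabilities}\label{Res}

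\subsection{Statement of results}

\result{
\textbf{Theorem.} Let $X$ be factorising, $r>0$ and $\sigma\in\{0,1\}$.

\medskip
\emph{i) Random skipping.} There is a probability distribution $\pi_\sigma$ on
the subsets of $I_\sigma$, depending on $r$ but not on $\xi$, such that
\begin{equation}\label{mix}
G_\sigma(\xi)=\sum_{S\subseteq I_\sigma}\pi_\sigma(S)
\prod_{a\in S}\big(1-\xi\la_{a-1}^{(2)}\big)
\prod_{a\in I_\sigma\setminus S}\big(1-\xi\la_a^{(2)}\big)\ .
\end{equation}

\emph{ii) Interlacing.} We have
$G_\sigma(\xi)=\prod_{a\in I_\sigma}(1-\xi\la_a^{(1)})$, with real numbers
$\la_a^{(1)}$ satisfying
\begin{equation}\label{inter}
1\geq\la_0^{(1)}\geq\la_0^{(2)}\geq\la_1^{(1)}\geq\la_1^{(2)}\geq\ldots
\geq\la_{N-2}^{(2)}\geq\la_{N-1}^{(1)}\geq0\ .
\end{equation}
All these inequalities are strict if $X$ is regular.

\medskip
\emph{iii) The two ends.} We have
\begin{equation}\label{ends}
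1-\la_0^{(1)}\geq\PP(R_0\geq r)^2\ ,\qquad
\la_{N-1}^{(1)}\geq\PP(R_{N-1}<r)^2\ .
\end{equation}
}

In the proof we abbreviate $\la_a\equiv\la_a^{(2)}$. We assume that $X$ is
regular until Subsection \ref{limit}.

\subsection{A determinant for every second eigenvalue}

Let $\phi,\psi$ be bounded functions on $(0,\infty]$ with $\phi(\infty)=1$. In
Appendix \ref{AppA} we derive
\begin{gather}
\EE\prod_{z_j\in\mathbb R}\phi(|z_j|)\prod_{\mathrm{Im}\,z_j>0}\psi(|z_j|)
=\det[M_{ab}]\ ,\label{start}\\
M_{ab}=\EE\Big[\phi(R_a)\phi(R_b)\one_{R_a<R_b}
+\psi\big(\sqrt{R_aR_b}\big)\big(\one_{a<b}-\one_{R_a<R_b}\big)\Big]\ .
\nonumber
\end{gather}
The rows are labelled by $a\in I_0$, and the columns by the odd $b$ with
$1\leq b\leq N$.

We obtain $\EE\,v^{n^{(1)}}$ by choosing $\phi=v$ and $\psi=u\equiv v^2$ on
$(0,r)$, and $\phi=\psi=1$ elsewhere. An odd power of $v$ arises in $M_{ab}$
only from the event $R_a<r\leq R_b$. Thus $M$ is the value at $s=v$ of a matrix
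\begin{equation}
M_{ab}(u,s)=M_{ab}(u,0)+s\,\PP(R_a<r)\,\PP(R_b\geq r)\ ,
\end{equation}
where $M(u,0)$ is affine in $u$. The second term has rank at most one, so the
determinant is affine in $s$. Separating the even and odd powers of $v$ gives
\begin{equation}
\det M(u,s)=\sum_ku^k\big(E_{2k}^{(1)}(r)+sE_{2k+1}^{(1)}(r)\big)\ .
\end{equation}
With $u=1-\xi$, the choice $s=u$ gives $G_0$ and the choice $s=1$ gives $G_1$.
Therefore $G_\sigma(\xi)=\det[\one_{a<b}-\xi B_{ab}^\sigma]$, where
\begin{align}
B^0_{ab}&=\one_{a<b}\,\PP(R_aR_b<r^2)+\PP(R_a<r,\ R_aR_b\geq r^2)\ ,\label{B0}\\
B^1_{ab}&=\one_{a<b}\,\PP(R_aR_b<r^2)-\PP(R_b\geq r,\ R_aR_b<r^2)\ .\label{B1}
\end{align}
Here we used that, when $R_a<R_b$, the inequality $R_b<r$ implies $R_aR_b<r^2$,
which in turn implies $R_a<r$.

To remove the triangular matrix $\one_{a<b}$ we introduce, for $0\leq b\leq N-1$,
\begin{equation}\label{gb}
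g_b(t)\equiv\PP(tR_{b-1}<r^2)-\PP(tR_{b+1}<r^2)\ ,\qquad
d_b\equiv\int_0^\infty f_bg_b\,dt=\la_{b-1}-\la_b\ .
\end{equation}
For $a,b$ of equal parity we define
\begin{equation}\label{K}
K_{ab}\equiv\la_a\delta_{ab}+L_{ab}\ ,\qquad
L_{ab}\equiv\begin{cases}\ \ \,\int_0^rf_ag_b\,dt\ ,& b\leq a\ ,\\[3pt]
-\int_r^\infty f_ag_b\,dt\ ,& b>a\ .\end{cases}
\end{equation}

For $\sigma=0$ we subtract from each column $c+1$, $c\in I_0$, the original
column $c-1$. Column $-1$ is zero, in agreement with $R_{-1}=0$. This turns
$\one_{a<b}$ into $\delta_{ac}$. The second term of eq.~\eqref{B0} becomes
$\int_0^rf_ag_c$. The first term becomes $0$, $\la_a$ or $-\int_0^\infty f_ag_c$
for $c<a$, $c=a$ or $c>a$ respectively. The sum is $K_{ac}$.

For $\sigma=1$ we subtract from each row $c-1$, $c\in I_1$, the original row
$c+1$. If $N$ is even, row $N$ is zero, in agreement with $R_N=\infty$. If $N$ is
odd, the last column becomes $(0,\ldots,0,1)^T$, and we delete it together with
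the last row. The second term of eq.~\eqref{B1} becomes $-\int_r^\infty f_bg_c$.
The first becomes $\int_0^\infty f_bg_c$, $\la_b+d_b$ or $0$ for $c<b$, $c=b$ or
$c>b$ respectively. The sum is $K_{bc}$. In both cases we arrive at
\begin{equation}\label{fred}
G_\sigma(\xi)=\det_{a,b\in I_\sigma}[\delta_{ab}-\xi K_{ab}]\ .
\end{equation}

\subsection{Random skipping and interlacing}

The elements of $K$ are positive below the diagonal and negative above it, so it
is not evident that its eigenvalues are real. We use the following rule, which
is proved in Appendix \ref{AppB}.

\result{
\textbf{Sign rule.} Let $X$ be regular. Choose $a_1<\ldots<a_n$ and
$b_1<\ldots<b_n$ in $I_\sigma$, and $2n$ distinct real numbers
$\alpha_1<\ldots<\alpha_n$, $\beta_1<\ldots<\beta_n$. Put
\begin{equation}\label{H}
H_{ij}=\int_0^rf_{a_i}g_{b_j}\,dt\quad\mbox{if }\alpha_i>\beta_j\ ,\qquad
H_{ij}=-\int_r^\infty f_{a_i}g_{b_j}\,dt\quad\mbox{if }\alpha_i<\beta_j\ .
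\end{equation}
Then all these integrals are positive. If $c(H)$ is the number of negative
elements of $H$,
\begin{equation}\label{sign}
(-1)^{\binom n2+c(H)}\det H>0\ .
\end{equation}
}

In particular $d_a>0$. Let $L_a$ be row $a$ of $L$, and $e_a$ the corresponding
unit vector. Row $a$ of the matrix in eq.~\eqref{fred} equals
\begin{equation}
(1-\xi\la_{a-1})\,\frac{L_a}{d_a}+(1-\xi\la_a)\,\frac{d_ae_a-L_a}{d_a}\ .
\end{equation}
Expanding by linearity in the rows gives eq.~\eqref{mix}, with
\begin{equation}\label{pi}
\pi_\sigma(S)=\frac{(-1)^{|I_\sigma\setminus S|}\det H^S}
{\prod_{a\in I_\sigma}d_a}\ .
\end{equation}
Here $H^S$ has the rows $L_a$ for $a\in S$ and $L_a-d_ae_a$ for $a\notin S$. It
is of the form \eqref{H}: place column $b$ at $\beta=b$, and place row $a$ at
$\alpha=a+\frac12$ if $a\in S$ and at $\alpha=a-\frac12$ otherwise. With
$n=|I_\sigma|$ we have $c(H^S)=\binom n2+|I_\sigma\setminus S|$, so the sign rule
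gives $\pi_\sigma(S)>0$. Setting $\xi=0$ shows that these weights sum to one.
This proves \emph{i)}.

By eq.~\eqref{mix}, the characteristic polynomial of $K$ on $I_\sigma$ is
\begin{equation}
\det[y-K]=\sum_S\pi_\sigma(S)\prod_{b\in S}(y-\la_{b-1})
\prod_{b\in I_\sigma\setminus S}(y-\la_b)\ .
\end{equation}
Fix $a\in I_\sigma$. At $y=\la_a$ only the sets containing $a$ contribute, and
the negative factors are those with $b\leq a$. At $y=\la_{a-1}$ only the other
sets contribute, and the negative factors are those with $b<a$. The polynomial
therefore changes sign, and has a root $\la_a^{(1)}$ in $(\la_a,\la_{a-1})$. These
$|I_\sigma|$ roots exhaust its degree, which proves \emph{ii)}.

\subsection{The two ends}

Let $P_{ab}\equiv d_a\delta_{ab}-L_{ab}$, and let $P_J$ be its restriction to a
set $J\subseteq I_0$ containing $0$. Then $H=-P_J$ is of the form \eqref{H}, with
negative elements exactly on and above the diagonal. Hence $\det P_J>0$.

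Now expand $\det H$ along the first row, all of whose elements are negative.
Below that row, the $j$-th column has $j-1$ negative elements. By the sign rule
the minors in the expansion alternate in sign with $j$, so all terms have the
same sign. Consequently $\det P_J$ stays positive if $P_{00}$ is replaced by any
other positive number.

Let $y>K_{00}$, so that also $y>\la_0$. The matrix $y-K$ on $I_0$ is obtained
from $P$ by replacing $P_{00}$ with $y-K_{00}>0$, and by adding $y-\la_{a-1}>0$ to
$P_{aa}$ for each $a\geq2$. Expanding in these additions writes $\det[y-K]$ as a
sum of positive terms. Thus $\la_0^{(1)}\leq K_{00}=B^0_{01}$, that is
\begin{equation}\label{end0}
1-\la_0^{(1)}\geq\PP(R_0\geq r,\ R_0R_1\geq r^2)
\geq\PP(R_0\geq r)\,\PP(R_1\geq r)\geq\PP(R_0\geq r)^2\ .
\end{equation}

Next we apply this to $X^{-1}$ and the radius $1/r$. Its count $n_0$ is the
number of $a\equiv N-1$ (mod 2) with $|z_a|>r$. The largest Bernoulli parameter
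of that count is $1-\la_{N-1}^{(1)}$, and $R_0$ is replaced by $1/R_{N-1}$. This
gives the second inequality in \emph{iii)}.

\subsection{Ensembles that are not regular}\label{limit}

Let $X$ be any factorising matrix. Let $Y_m$ be independent of it, with density
proportional to $|\det Y|^m\exp[-\frac m2\Tr Y^TY]$. The triangular factor of
$Y_m$ has independent elements, namely $\chi_{a+1+m}/\sqrt m$ on the diagonal and
centred Gaussians of variance $1/m$ above it. Hence $Y_mX$ is regular, and it
converges in law to $X$ as $m\to\infty$.

For all but countably many $r$, the quantities $G_\sigma$, $\la_a^{(2)}$ and
$\PP(R_a<r)$ of $Y_mX$ converge to those of $X$. The $\pi_\sigma(S)$ and
$\la_a^{(1)}$ lie in $[0,1]$ and converge along a subsequence. This proves
\emph{i)--iii)} for such $r$. The first three quantities are left-continuous in
$r$, so a second limit of the same kind covers the remaining radii. The proof of
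the Theorem is complete.

\section{Comparison of the three symmetry classes}\label{Comp}

In this section $X$ is any factorising matrix, unless stated otherwise.

\subsection{Numbers of eigenvalues and large gaps}

A Bernoulli sum increases stochastically with each of its parameters. Writing
$\preceq$ for the stochastic order, eqs.~\eqref{skip} and \eqref{inter} give
\begin{equation}\label{order}
n^{(4)}\preceq\lfloor n^{(1)}/2\rfloor\preceq n^{\rm ev}
\preceq\lceil n^{(1)}/2\rceil\preceq n^{(4)}+1\ .
\end{equation}
If we realise $n^{(1)}$, $n^{(4)}$ and $n^{\rm ev}$ as non-decreasing functions of
one uniform variable, these inequalities hold pointwise. This answers our
question about the skipped factors.

\result{
For each fixed $r$ the counts can be coupled so that, with probability one,
\begin{equation}\label{couple}
|n^{(1)}-2n^{\rm ev}|\leq1\qquad\mbox{and}\qquad
2n^{(4)}\leq n^{(1)}\leq2n^{(4)}+2\ .
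\end{equation}
The gap probabilities satisfy
\begin{equation}\label{gaps}
\PP(R_0\geq r)^2\,E_0^{(4)}\ \leq\ E_0^{(1)}\ \leq\
\prod_{a\in I_0}\big(1-\la_a^{(2)}\big)\ \leq\ E_0^{(1)}+E_1^{(1)}\ \leq\
E_0^{(4)}\ .
\end{equation}
}

The last three inequalities in eq.~\eqref{gaps} follow from eq.~\eqref{order}.
For the first, write $E_0^{(1)}=\prod_{a\in I_0}(1-\la_a^{(1)})$, and use
eq.~\eqref{ends} for $a=0$ and $\la_a^{(1)}\leq\la_{a-1}^{(2)}$ for $a\geq2$.

In the Ginibre ensemble $R_0=\chi_1$, and in the chiral ensemble
$\PP(R_0\geq r)\geq\PP(\chi_1\geq\sqrt r)^2$. In terms of $x=r^2$ and $x=2r$
respectively, it follows that
\begin{equation}
0\leq\log E_0^{(4)}-\log E_0^{(1)}\leq Cx\qquad\mbox{for }x\geq1\ ,
\end{equation}
with $C$ independent of $N$ and $\nu$. The terms of order $x^2$ and $x\log x$ in
the $\beta=4$ expansions of \cite{APS} thus carry over to the real Ginibre and
real chiral ensembles. The bound does not determine the linear term.

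\subsection{Zeros and cumulants}

\result{
The polynomial $\EE\,v^{n^{(1)}}$ has no zeros with $\mathrm{Re}\,v>0$. Hence
$n^{(1)}$ is distributed as a sum of independent variables with values in
$\{0,1,2\}$. For all $p\geq1$ its cumulants satisfy
\begin{equation}\label{cum}
\big|\kappa_p(n^{(1)})-2^{p-1}\kappa_p(n^{(2)})\big|\leq10^p\,p!\ .
\end{equation}
}

For the first statement we may assume that $X$ is regular, by Subsection
\ref{limit} and Hurwitz's theorem. The zeros $u_a=1-1/\la_a^{(1)}$ of
$G_0(1-u)$ and $G_1(1-u)$ then alternate, with $0>u_0>u_1>\ldots$ Partial
fractions give
\begin{equation}
\frac{v\,G_1(1-v^2)}{G_0(1-v^2)}=c\,v+\sum_{a\in I_0}\frac{c_a}{v+|u_a|/v}\ ,
\qquad c\geq0\ ,\quad c_a>0\ .
\end{equation}
For $\mathrm{Re}\,v>0$ this has positive real part, so the right hand side of
eq.~\eqref{full} cannot vanish. The polynomial therefore splits into linear and
quadratic factors with non-negative coefficients, which proves the second
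statement.

For the cumulants let $s$ be complex with $|s|\leq\frac1{10}$, and put
$F(y)=\log[1+(e^{2s}-1)y]$. Since $|e^{2s}-1|<0.23$, we have
$\int_0^1|F'|\,dy<0.3$. Consider
\begin{equation}
\epsilon_\sigma\equiv\sum_{a\in I_\sigma}F(\la_a^{(1)})
-\frac12\sum_{a=0}^{N-2}F(\la_a^{(2)})
=\int_0^1F'(y)\bigg[\sum_{a\in I_\sigma}\one_{\la_a^{(1)}>y}
-\frac12\sum_{a=0}^{N-2}\one_{\la_a^{(2)}>y}\bigg]dy\ .
\end{equation}
By interlacing the bracket has modulus at most one, so $|\epsilon_\sigma|<0.3$.
Eq.~\eqref{full} at $v=e^s$ reads
\begin{equation}
\EE\,e^{sn^{(1)}}=\Big(\EE\,e^{2sn^{(2)}}\Big)^{1/2}\
\frac{e^{\epsilon_0}+e^se^{\epsilon_1}}{1+e^s}\ .
\end{equation}
The last factor differs from one by at most
$(e^{0.3}-1)(1+|e^s|)/|1+e^s|<\frac12$. Its logarithm is thus analytic in $s$ and
bounded by one, and Cauchy's estimate gives eq.~\eqref{cum}.

\subsection{The spectral radius}

Let $D^{(\beta)}(r)$ be the probability that all eigenvalues lie in the disc. Then
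$D^{(2)}=\prod_{a=0}^{N-2}\la_a^{(2)}$, and by the Theorem
$D^{(1)}=\la_{N-1}^{(1)}\la_{N-3}^{(1)}\cdots$. Interlacing gives
$(\la_a^{(1)})^2\leq\la_{a-1}^{(2)}\la_{a-2}^{(2)}$, where $\la_{-2}^{(2)}\equiv1$.
For $a\leq N-3$ it also gives $(\la_a^{(1)})^2\geq\la_a^{(2)}\la_{a+1}^{(2)}$.
Multiplying these bounds and using eq.~\eqref{ends}, we obtain

\result{
\begin{equation}\label{radius}
\PP(R_{N-1}<r)^2\sqrt{D^{(2)}(r)}\ \leq\ D^{(1)}(r)\ \leq\ \sqrt{D^{(2)}(r)}\ .
\end{equation}
}

As an application, let $X$ be a product of $m$ independent real Ginibre matrices.
Its counterpart is the product of $m$ complex Ginibre matrices of size $N-1$. We
claim that
\begin{equation}\label{sqrt}
\sup_r\Big|D^{(1)}(r)-\sqrt{D^{(2)}(r)}\Big|\to0
\qquad\mbox{as }N\to\infty\mbox{ with }m/N\to0\ .
\end{equation}
By eq.~\eqref{radius} the difference is at most
$2\PP(R_{N-1}\geq r)\sqrt{D^{(2)}(r)}$. The variable $\log\chi_k$ has variance
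asymptotic to $1/(2k)$ and higher cumulants $\kappa_p=O(k^{1-p})$, and its mean
changes by $O(1/k)$ from $k$ to $k+1$. Hence, for each fixed $j$,
$(\log R_{N-j}-\EE\log R_{N-1})/\sqrt{m/(2N)}$ tends to a standard normal
variable.

Take any sequence of radii and rescale $\log r$ in the same way. Along a
subsequence it has a limit in $[-\infty,\infty]$. If the limit is $+\infty$, then
$\PP(R_{N-1}\geq r)\to0$. Otherwise the $\la_{N-j}^{(2)}$, $j\geq2$, tend to a
common value less than one, and $D^{(2)}\to0$. This proves eq.~\eqref{sqrt}.

The Gumbel law $\exp[-e^{-y}]$, established in this regime for complex products
\cite{JQ}, therefore becomes $\exp[-\frac12e^{-y}]$ for real products in the same
scaling. For $m=1$ this is the result of \cite{RS}.

\subsection{Illustration}

For the real Ginibre ensemble with $N=2$, the first step in eq.~\eqref{end0} is
an equality. Evaluating the integral gives
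\begin{equation}
E_0^{(1)}(r)=\tfrac12\Big[e^{-r^2}+e^{r^2}\erfc(\sqrt2\,r)\Big]\ ,\qquad
E_1^{(1)}(r)=\PP(\chi_1<r)\,e^{-r^2/2}\ .
\end{equation}
At $r=1$ the probabilities of finding $0$, $1$ and $2$ eigenvalues are about
$0.246$, $0.414$ and $0.340$, and eq.~\eqref{inter} reads $0.754>0.632>0.340$.
The polynomial $\EE\,v^{n^{(1)}}$ has non-real zeros here. So $n^{(1)}$ itself is
in general not a Bernoulli sum, and the passage to every second eigenvalue is
needed.

\section{Conclusions}\label{Conc}

For bi-orthogonally invariant real matrices with an independent QR diagonal, the
Fredholm eigenvalues of a centred disc at $\beta=2$ control all three symmetry
classes. The complex ensemble uses every factor and the quaternion ensemble every
second one. The real ensemble uses one out of each consecutive pair, chosen at
random. Its own Fredholm eigenvalues are therefore real and interlace with those
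at $\beta=2$.

Our coupling holds for one radius at a time, and we do not know whether it can be
made to hold for all radii at once. We also do not know whether eq.~\eqref{order}
has an analogue when the $R_a$ are dependent, or whether interlacing persists in
the elliptic ensembles, where bi-orthogonal invariance is lost.

\appendix

\section{The generating function as a determinant}\label{AppA}

Here we prove eqs.~\eqref{fa} and \eqref{start}. For real Ginibre matrices and
their products, half-size determinants of this kind were obtained in
\cite{FN,FI,BL}. The form \eqref{start} results from expressing the weight of a
conjugate pair through $w$. That step is the Abel transform calculation familiar
from the elliptic terms of the Selberg trace formula.

\subsection{The diagonal of the QR decomposition}\label{A1}

Let $X$ be regular, with density $p(X)$. Averaging over the orthogonal groups, we
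may take $p$ to be exactly invariant. The QR decomposition has Jacobian
proportional to $\prod_iT_{ii}^{N-i}$ \cite[Theorem 2.1.13]{Muirhead}. The joint
density of the $R_a$ is therefore proportional to
\begin{equation}
{\cal A}(t)\prod_at_a^a\ ,\qquad
{\cal A}(t)\equiv\int p\big(\diag(t_{N-1},\ldots,t_0)+U\big)\,dU\ ,
\end{equation}
where $U$ runs over the strictly upper triangular matrices.

More generally, let $Z$ be block diagonal, and integrate $p(Z+U)$ over the
elements above the blocks. The result is unchanged if one block is multiplied on
either side by an orthogonal matrix. It thus depends on a $1\times1$ block only
through its modulus. It depends on a $2\times2$ block $B$ only through $|\det B|$
and $\eta\equiv(\Tr B^TB-2|\det B|)^{1/2}$. Keeping $|\det B|$ and the other
blocks fixed, we call it $q(\eta)$.

If $B$ is triangular, with diagonal $t,t'$ and upper element $u$, then
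\begin{equation}\label{eta}
\eta^2=(t-t')^2+u^2\ .
\end{equation}
This is symmetric in $t$ and $t'$. So ${\cal A}$ is invariant under adjacent
transpositions, and hence symmetric. Independence of the $R_a$ makes ${\cal A}$ a
product of functions of one variable, which by symmetry are proportional to each
other. Thus ${\cal A}(t)\propto\prod_aw(t_a)$ almost everywhere, which proves
eq.~\eqref{fa}.

If $X$ is only factorising, we apply this to $YX$, with $Y$ an independent Ginibre
matrix. Cancelling the non-vanishing Mellin transform of $\chi_{a+1}$ gives
$\EE R_a^{is}=\EE R_0^{a+is}/\EE R_0^a$ for real $s$. This is the reweighting
property stated in Subsection \ref{real}.

\subsection{The joint eigenvalue density}

Let $X$ be regular again. We use the Jacobian of the real Schur decomposition
\cite{Edelman}. The density of $k$ real eigenvalues $x_i$ and $l$ eigenvalues
$z_j$ with $y_j\equiv\mathrm{Im}\,z_j>0$, where $k+2l=N$, is
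\begin{equation}\label{schur}
\frac{C_N}{k!\,l!}\,|\Delta|\int p(Z+U)\,dU
\prod_{j=1}^l\frac{4\eta_j\,d\eta_j}{\sqrt{\eta_j^2+4y_j^2}}\ .
\end{equation}
Here $\Delta$ is the Vandermonde determinant of all $N$ eigenvalues, and $C_N$
does not depend on $k$. The matrix $Z$ has the blocks $x_i$ and $B_j$, where $B_j$
has eigenvalues $z_j,z_j^*$ and parameter $\eta_j\in(0,\infty)$.

The identity
\begin{equation}
\frac1{\sqrt{\eta^2+4y^2}}=\frac y\pi\int_0^{2\pi}
\frac{d\varphi}{\eta^2\cos^2\varphi+4y^2}\ ,
\end{equation}
followed by the substitution $(\zeta,u)=\eta(\cos\varphi,\sin\varphi)$, gives
\begin{equation}
\int_0^\infty\frac{4\eta\,q(\eta)\,d\eta}{\sqrt{\eta^2+4y^2}}
=\frac{8y}\pi\int_0^\infty\frac{d\zeta}{\zeta^2+4y^2}
\int_{\mathbb R}q\big(\sqrt{\zeta^2+u^2}\big)\,du\ .
\end{equation}
By eq.~\eqref{eta}, the inner integral is over the upper element of a triangular
block whose diagonal $t_\pm>0$ satisfies $t_+-t_-=\zeta$ and $t_+t_-=|z|^2$.
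Applying this to each block in turn produces ${\cal A}$. Up to a constant
independent of $k$, eq.~\eqref{schur} becomes
\begin{equation}\label{jpdf}
\frac{|\Delta|}{k!\,l!}\prod_iw(|x_i|)\prod_jw_c(z_j)\ ,\qquad
w_c(z)=\frac{8y}\pi\int_0^\infty\frac{w(t_-)w(t_+)}{\zeta^2+4y^2}\,d\zeta\ .
\end{equation}
As a check on the constants, $w(t)=e^{-t^2/2}$ gives the known Ginibre weight
$w_c(x+iy)=2e^{y^2-x^2}\erfc(\sqrt2\,y)$, see \cite[eq.~(1.1)]{FI}.

\subsection{The angular integral}

For a density of the form \eqref{jpdf}, Sinclair's version of de Bruijn's formula
\cite{Sinclair} states that the left hand side of eq.~\eqref{start} is a constant
times $\Pf[A_{ab}]_{0\leq a,b<N}$, where
\begin{align}
A_{ab}={}&\iint_{\mathbb R^2}\sgn(x'-x)\,x^ax'^b\,(\phi w)(|x|)\,(\phi w)(|x'|)
\,dx\,dx'\nonumber\\
&+2\int_{y>0}\mathrm{Im}(z^{*a}z^b)\,\psi(|z|)\,w_c(z)\,d^2z\ .\label{Aab}
\end{align}
For odd $N$ the matrix is bordered by
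$A_{aN}=-A_{Na}=\int_{\mathbb R}x^a(\phi w)(|x|)\,dx$. Reflection in the imaginary
axis shows that $A_{ab}=0$ when $a+b$ is even. The Pfaffian thus reduces to
$\det[A_{ab}]$ with $a$ even and $b$ odd.

For such indices, summing over the signs of $x$ and $x'$ turns the first line of
eq.~\eqref{Aab} into
\begin{equation}
4m_am_b\,\EE\big[\phi(R_a)\phi(R_b)\one_{R_a<R_b}\big]\ .
\end{equation}
In the second line we put $z=\rho e^{i\theta}$ and use
$\rho\,d\rho\,d\zeta=\frac12(t_++t_-)\,dt_-dt_+$. It becomes
\begin{equation}\label{ang}
\frac8\pi\iint_{t_-<t_+}dt_-dt_+\,w(t_-)w(t_+)\,\psi(\rho)\,\rho^{a+b}
\int_0^\pi\frac{\rho\,(t_++t_-)\sin\theta}{(t_+-t_-)^2+4\rho^2\sin^2\theta}
\,\sin[(b-a)\theta]\,d\theta\ .
\end{equation}
With $\tau=\sqrt{t_-/t_+}$, the fraction equals
\begin{equation}
\mathrm{Im}\,\frac{\tau e^{i\theta}}{1-\tau^2e^{2i\theta}}
=\sum_{j\geq1,\ j\ \mathrm{odd}}\tau^j\sin j\theta\ .
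\end{equation}
The angular integral is therefore $\frac\pi2\sgn(b-a)\tau^{|b-a|}$. The same
calculation with $|\sin j\theta|\leq j\sin\theta$ shows that eq.~\eqref{Aab}
converges absolutely, since only moments of $w$ of order between $0$ and $N-1$
occur.

Now $\rho^{a+b}\tau^{|b-a|}=t_-^{\max(a,b)}t_+^{\min(a,b)}$. Hence
eq.~\eqref{ang} equals
\begin{equation}
4m_am_b\,\EE\big[\psi(\sqrt{R_aR_b})\,(\one_{a<b}-\one_{R_a<R_b})\big]\ .
\end{equation}
So $A_{ab}=4m_am_bM_{ab}$ for $b<N$, and for odd $N$ we have
$A_{aN}=2m_aM_{aN}$. This proves eq.~\eqref{start} up to a constant. At
$\phi=\psi=1$ the matrix $M_{ab}=\one_{a<b}$ is triangular with unit diagonal, so
the constant is one.

\section{Proof of the sign rule}\label{AppB}

The sign in eq.~\eqref{sign} is that of the Cauchy determinant
$\det[1/(\alpha_i-\beta_j)]$. The same pattern occurs in the theory of the totally
positive Grassmannian \cite{Postnikov}, and the Desnanot--Jacobi identity was used
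in \cite{CS} to find the signs of determinants with staircases of zeros. The proof
below does not depend on these works.

\subsection{Total positivity}

We first show that, for $0<t_1<\ldots<t_k$ and increasing indices in $I_\sigma$,
\begin{equation}\label{TP}
\det[f_{a_i}(t_j)]>0\ ,\qquad(-1)^{\binom k2}\det[g_{b_i}(t_j)]>0\ .
\end{equation}
The first inequality is the positivity of a generalised Vandermonde determinant,
and holds for any increasing indices in $\{0,\ldots,N-1\}$.

For the second, write $g_b(t)=h_b(r^2/t)$, with
$h_b(y)=\PP(R_{b-1}<y)-\PP(R_{b+1}<y)$. We need $\det[h_{b_i}(y_j)]>0$ for
$0<y_1<\ldots<y_k$. Fekete's criterion \cite[Chapter 2]{Pinkus} states that all
minors of a matrix are positive if those with consecutive rows and consecutive
columns are. So we may take $b_i=c+2i-1$, $i=1,\ldots,k$.

The points $y_j$ cut $[0,\infty]$ into intervals $J_0,\ldots,J_k$, and
\begin{equation}
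\det_{1\leq i,j\leq k}[h_{b_i}(y_j)]=\det_{0\leq i,j\leq k}[\PP(R_{c+2i}\in J_j)]\ .
\end{equation}
To see this, form partial sums of the columns on the right and subtract from each
row the next one. If $c=-1$, the first row is $(1,0,\ldots,0)$, and if $c+2k=N$,
the last row is $(0,\ldots,0,1)$. We delete such rows with their columns. What
remains is the integral of $\det[f_{c+2i}(t_j)]>0$ over $t_j\in J_j$, or an empty
determinant. This proves eq.~\eqref{TP}. Its case $k=1$ shows that the integrals
in eq.~\eqref{H} are positive.

\subsection{Induction on the size}

Read the $2n$ numbers $\alpha_i,\beta_j$ in increasing order, as a word in the two
letters $\alpha$ and $\beta$. If the word has at most three runs of equal letters,
it is $\alpha^k\beta^n\alpha^{n-k}$ or $\beta^k\alpha^n\beta^{n-k}$ for some
$0\leq k\leq n$. This includes $n=1$. For these words we use the Andr\'eief identity
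\begin{equation}
\det\Big[\int F_i\tilde F_j\,dt\Big]=\int_{t_1<\ldots<t_n}
\det[F_i(t_l)]\,\det[\tilde F_j(t_l)]\,dt_1\cdots dt_n\ .
\end{equation}

\emph{The word $\alpha^k\beta^n\alpha^{n-k}$.} Here $c(H)=kn$. Take
$\tilde F_j=g_{b_j}$, with $F_i=-f_{a_i}\one_{t>r}$ for $i\leq k$ and
$F_i=f_{a_i}\one_{t<r}$ for $i>k$. The integrand vanishes unless exactly $n-k$ of
the $t_l$ are less than $r$, and then $[F_i(t_l)]$ is block anti-diagonal. By
eq.~\eqref{TP} the integrand is non-zero there, with sign
$(-1)^{k+k(n-k)+\binom n2}=(-1)^{kn+\binom n2}$, as claimed.

\emph{The word $\beta^k\alpha^n\beta^{n-k}$.} Here $c(H)=n(n-k)$. Take
$F_i=f_{a_i}$, with $\tilde F_j=g_{b_j}\one_{t<r}$ for $j\leq k$ and
$\tilde F_j=-g_{b_j}\one_{t>r}$ for $j>k$. Now exactly $k$ of the $t_l$ must be
less than $r$, and $[\tilde F_j(t_l)]$ is block diagonal. The exponent of the sign
is
\begin{equation}
\binom k2+\binom{n-k}2+(n-k)=\binom n2-(k-1)(n-k)\equiv\binom n2+n(n-k)\pmod2\ ,
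\end{equation}
again as claimed.

\emph{Words with at least four runs.} Choose one letter from each of four
consecutive runs. This gives $i<i'$ and $j<j'$ with
\begin{equation}
\alpha_i<\beta_j<\alpha_{i'}<\beta_{j'}\qquad\mbox{or}\qquad
\beta_j<\alpha_i<\beta_{j'}<\alpha_{i'}\ .
\end{equation}
In both cases
\begin{equation}\label{four}
H_{ij}H_{i'j'}>0\ ,\qquad H_{ij'}H_{i'j}<0\ .
\end{equation}
Let superscripts denote deleted rows and subscripts deleted columns. The
Desnanot--Jacobi identity is
\begin{equation}\label{DJ}
\det H\,\det H^{ii'}_{jj'}=\det H^i_j\,\det H^{i'}_{j'}-\det H^i_{j'}\,\det H^{i'}_j\ .
\end{equation}
All five submatrices are of the form \eqref{H}, so by induction they obey
eq.~\eqref{sign}. The empty determinant is one.

Let $\Sigma$ be the sum of the numbers of negative elements in row $i$, row $i'$,
column $j$ and column $j'$ of $H$. The four elements in eq.~\eqref{four} are
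counted twice in this sum when they are negative. Hence, modulo two,
\begin{equation}
c(H^i_j)+c(H^{i'}_{j'})\equiv\Sigma\ ,\qquad
c(H^i_{j'})+c(H^{i'}_j)\equiv\Sigma+1\ ,\qquad
c(H^{ii'}_{jj'})\equiv c(H)+\Sigma+1\ .
\end{equation}
The two terms on the right of eq.~\eqref{DJ}, including the minus sign, are thus
both non-zero with sign $(-1)^\Sigma$. Since $\binom{n-2}2\equiv\binom n2+1$, the
factor $\det H^{ii'}_{jj'}$ has sign $(-1)^{\binom n2+c(H)+\Sigma}$. Dividing by it
gives eq.~\eqref{sign} for $H$, which completes the induction.

\end{document}
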